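# Random Within-Class Mixing Squares the Effective Sample Size of Lipschitz Models in Partial Domain Adaptation with Bounded Class Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**—In partial domain adaptation (PDA), the target domain contains only some of the source classes. The label shift can be corrected by weighting source samples, or by sampling convex combinations of same-class samples. We prove a polynomial separation between the two strategies. Suppose that each shared class has $n$ source samples and a bounded, otherwise arbitrary, density on $[0,1]^d$ with $d\ge3$, and that the mix-ratio has a density bounded below. With $n^2$ mixed points per class, the target error of every $\ell$-Lipschitz model is at most a constant times the square root of its training error, plus label-shift and conditional-shift terms, plus a remainder of mean $O(\ell n^{-2/d})$. On aligned and separated problems, this is the best worst-case order attainable with that many training points, even labeled target points. On the same problems, every weighted source risk has a minimizer with target error at least of order $\min\{1,\ell n^{-1/d}\}$. For a fixed rational mix-ratio, a construction from additive combinatorics gives a bounded density on which the rate falls back to $n^{-1/d-o(1)}$. Finally, for mixtures of $m\le d+1$ samples, order $\ell^{(d+1)/m-1}$ samples per class are necessary and sufficient for all training-error minimizers to reach a fixed small error on aligned and separated problems.

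**Index Terms**—Partial domain adaptation, importance sampling, mixup, generalization error analysis, sample complexity.

## I. Introduction

Labels are usually the most expensive part of a classification task. Domain adaptation reduces this expense by reusing a labeled source domain on an unlabeled target domain. In partial domain adaptation (PDA), the source also contains outlier classes that never occur in the target, so the class proportions must be corrected during training.

The usual correction is importance weighting [2], [3]. Guo et al. [1] proposed an alternative, importance sampling-based shift correction (IS²C). It draws a class from the estimated target proportions, picks two source samples $x,x'$ of that class, and trains on $\theta x+(1-\theta)x'$ with $\theta\sim\mathrm{Beta}(0.2,0.2)$. In their experiments, this gains between 2.7 and 11.7 points of accuracy over weighting. They attribute the gain in part to the new points, which should make better use of the available labels.

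Their theory does not yet support this explanation. It bounds the target error of an $\ell$-Lipschitz model by the population error on the sampling domain, with an extra term proportional to $\ell\sqrt{\theta(1-\theta)}$ that no amount of data removes. Their comparison with weighting assumes that all output probabilities are convex in the input. Convex functions that sum to one are affine, so that comparison holds with equality. Neither result involves the sample size.

We ask how many labeled samples the mixed points are worth. There are about $n^2$ chords between $n$ samples, but they are strongly dependent, and points on them do not follow the class distribution. Nevertheless, up to $n^2$ mixed points control a Lipschitz model that fits them as well as the same number of new labeled samples would, up to a constant factor.

Our contributions are the following. All assume bounded densities for the shared classes on $[0,1]^d$, $d\ge3$, and none assumes smoothness of these densities.

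1. For mix-ratios with a density bounded below, we prove a finite-sample bound on the target error, uniformly over $\ell$-Lipschitz models. It has no constant mixing term. With enough draws, its remainder is $O(\ell n^{-2/d})$.
2. On aligned and separated problems, we determine the order of the worst target error among training-error minimizers, for every budget up to $n^2$ draws per class. Weighting cannot improve on $n^{-1/d}$ under this criterion.
3. We show that a fixed rational mix-ratio can lose the entire polynomial gain.
4. For mixtures of $m$ samples, we determine how the number of labels needed for a fixed accuracy grows with $\ell$.

Section II reviews earlier work. Section III gives the generalization analysis, Section IV studies the design of the sampler, and Section V concludes. All proofs are in the Supplementary Material.

## II. Related Work

Weighting methods for PDA learn class or instance weights, as in PADA [2] and adversarial reweighting [3]. Class proportions can be estimated by BBSE [4]. Tachet des Combes et al. [5] decompose the target error into label and conditional terms, and the bound of [1] builds on that decomposition. Byrd and Lipton [6] observed that weights lose their effect once a network fits the training data. An et al. [7] explained an advantage of resampling through stochastic gradient dynamics, without creating new points.

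Interpolation between samples underlies the nearest feature line classifier [8], SMOTE [9] and mixup [10]. Mixup has been analyzed as a regularizer [11], [12] and through the geometry of the training set [13]. Oh and Yun [14] proved a gain in sample complexity for linear classification of two Gaussian classes. Recent analyses of SMOTE are less favorable: it asymptotically copies the sample [15], and it can transfer worse than resampling without interpolation [16].

The rate $n^{-1/d}$ for Lipschitz classes is classical [17], [18], and our volume lower bounds use the standard argument from quantization [19]. Known group invariances can improve nonparametric exponents [20], but mixing is not an invariance of the class distribution. Frees [21] and Giné and Mason [22] showed that the density of a sum of independent copies can be estimated unusually fast by U-statistics. We use the same variance mechanism, which goes back to Hoeffding [23].

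Those density estimates concern the mixed distribution. In PDA the error must be controlled under the unmixed one, including the regions that chords rarely visit. To our knowledge, no earlier work improves the exponent of a Lipschitz generalization bound by mixing. Our counterexample for fixed ratios uses Behrend's construction [24].

## III. Within-Class Mixing: Theoretical Analysis

Inputs lie in $\Omega=[0,1]^d$, $d\ge3$, and there are $K\ge2$ source classes. Write $P_j=P_s(X\mid Y=j)$ and $q_j=p_t(Y=j)$. The $k$ classes with $q_j>0$ are called *shared*. For each of them we observe at least $n\ge2$ independent samples from $P_j$.

A model $F=h\circ g$ maps an input to a probability vector. For $\ell\ge1$, let $\mathcal H_\ell$ be the set of models whose components are $\ell$-Lipschitz. As in [1], the loss at $(x,j)$ is $1-F_j(x)$, and $\varepsilon_t(F)$ is its mean on the target domain.

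### A. Sampling-based Framework

**Definition 1 (Mixing sampler).** Let $\hat q$ be a distribution on the observed classes, which may depend arbitrarily on the data. One draw consists of:

- a class $j\sim\hat q$;
- parents $x_1,\dots,x_m$, chosen uniformly with replacement from the source samples of class $j$;
- independently of these, a random probability vector $(\theta_1,\dots,\theta_m)$.

The draw returns $(\sum_i\theta_ix_i,\ j)$. The training error $\hat\varepsilon_c(F)$ is the mean loss on $N$ draws that are independent given the data.

The sampler of IS²C has $m=2$ and mix-ratio $\theta=\theta_1$. Since $1-p\le-\log p$, its cross-entropy objective is an upper bound on $\hat\varepsilon_c$.

**Assumption 1.** For each shared class, $P_j$ has a density at most $B$.

**Assumption 2.** The law of $(\theta_1,\dots,\theta_m)$ is at least $w>0$ times the uniform law on the simplex.

Assumption 2 holds for $\mathrm{Beta}(\alpha,\alpha)$ and symmetric Dirichlet laws with $\alpha\le1$. For $\mathrm{Beta}(0.2,0.2)$ one can take $w=0.3$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,B,w$.

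**Definition 2 (Shift terms).** The label deficit is
$$\Delta_{\rm L}=\sum_j(q_j-2\hat q_j)_+ .$$
The conditional error gap of [1] is
$$\Delta_{\rm CE}(F)=\sum_{j:\,q_j>0}q_j\max_{i\ne j}\big|\mathbb E_s[F_i(X)\mid Y=j]-\mathbb E_t[F_i(X)\mid Y=j]\big| .$$

Since $1-F_j=\sum_{i\ne j}F_i$, we have
$$\varepsilon_t(F)\le\sum_jq_j\int(1-F_j)\,dP_j+(K-1)\Delta_{\rm CE}(F).\tag{1}$$

### B. Generalization Error Analysis

We first show that, at the population level, random mixing cannot miss a set that has substantial mass under the class distribution.

**Proposition 1.** *Let $P$ have a density at most $B$ on $\Omega$. Let $M$ be the law of $\sum_{i=1}^m\theta_iX_i$, where $m\ge2$, the $X_i\sim P$ are independent, and the weights are independent of them and uniform on the simplex. Then every Borel set $A$ satisfies*
$$P(A)^m\le m\,(dB)^{m-1}M(A).$$

Take $m=2$, and let $\varepsilon_c$ be the population error on the sampling domain with class proportions $q$. Apply Proposition 1 to the level sets of the loss, and use (1) and Cauchy–Schwarz. Under Assumptions 1 and 2, every measurable model then satisfies
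$$\varepsilon_t(F)\le\sqrt{2dB\,\varepsilon_c(F)/w}+(K-1)\Delta_{\rm CE}(F).\tag{2}$$

The learner, however, sees only chords between finitely many samples, and these form a set of measure zero. Our main result applies to this empirical sampling domain.

**Theorem 1.** *Let $m=2$, and let Assumptions 1 and 2 hold. There is a random variable $\Xi\ge0$ such that, almost surely, every $F\in\mathcal H_\ell$ satisfies*
$$\varepsilon_t(F)\le C\sqrt{\hat\varepsilon_c(F)}+\Delta_{\rm L}+(K-1)\Delta_{\rm CE}(F)+\Xi,\tag{3}$$
*and*
$$\mathbb E\,\Xi\le C\Big[\ell\,(k/N)^{1/d}+\ell\,n^{-2/(d-1)}+\min\{\ell\,n^{-2/d},\,n^{-1/d}\}\Big].\tag{4}$$
*In particular, $\mathbb E\,\Xi\le C\ell\,\min\{N/k,\ n^2\}^{-1/d}$.*

The first term of (3) is reduced by training. Its square root cannot be replaced by a higher power. To see this, take $\theta$ uniform and one shared class, with mass $t\le1/4$ spread uniformly on $\{x_1\le t\}$ and the rest uniformly on $\{x_1\ge1/2\}$. Let the loss be $1$ for $x_1\le t$, $0$ for $x_1\ge2t$, and linear in between. Without conditional shift, $\varepsilon_t=t$, whereas $\varepsilon_c\le t^2+2t\cdot4t=9t^2$. Now let $n,N\to\infty$ and then $t\to0$.

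The second term vanishes once every shared class is sampled at no less than half its target frequency. The estimate $\hat q$ may therefore leave substantial mass on outlier classes, about which we assume nothing.

The third term is the same as in [1]. It is zero when the class-conditional feature distributions are aligned.

The fourth term replaces the constant mixing term of [1]. It decreases as if every draw were a new labeled sample, until there are $n^2$ draws per class.

The proof treats each class on its own cube. Theorem 1 therefore also holds when each shared class lies on its own $d$-dimensional unit cube in a space of any dimension. The sampler does not need to know these cubes.

### C. Comparison with Importance Weighting

We compare the two strategies on problems where both can reach zero training error.

**Definition 3.** Let $D_j$ be the set of convex combinations of $m$ points of $\operatorname{supp}P_j$. A problem is *$\ell$-separated* if $D_1,\dots,D_K$ are at mutual distance at least $2/\ell$. It is *aligned* if $P_t(X\mid Y=j)=P_j$ for every shared class. For compact training sets $S_j\subset D_j$, put
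$$\mathcal R(S)=\sup\{\varepsilon_t(F):F\in\mathcal H_\ell,\ F_j=1\text{ on }S_j\text{ for all }j\}.$$

Thus $\mathcal R(S)$ is the worst target error of a model that fits $S$. Such models exist under separation, by (9) below. For $m=2$, separation does not require linear separability. For example, one class may consist of three small balls at the vertices of a triangle, and another of a small ball at its center.

**Theorem 2.** *Let $m=2$. Consider any aligned, $\ell$-separated problem that satisfies Assumption 1, has $q$ uniform on the shared classes, and has $n$ samples in each of them.*

1. *If $S$ is the source sample, then $\mathcal R(S)\ge c\min\{1,\ell n^{-1/d}\}$.*
2. *If $S$ has at most $N$ points, then $\mathcal R(S)\ge c\min\{1,\ell(k/N)^{1/d}\}$.*
3. *If $S$ consists of all within-class chords of the source sample, then $\mathcal R(S)\ge c\min\{1,\ell n^{-2/(d-1)}\}$.*

A model that fits every source sample minimizes every weighted source risk. Part 1 therefore covers all class weights and instance weights, including those chosen with full knowledge of the target. Part 2 covers $N$ labeled target samples. Combining it with Theorem 1 gives the exact order for mixing.

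**Corollary 1.** *In the setting of Theorem 2, let Assumption 2 hold and let $\hat q\ge q/2$. If $S$ consists of $N\le kn^2$ draws of the sampler, then*
$$c\min\{1,\ell(k/N)^{1/d}\}\le\mathbb E\,\mathcal R(S)\le C\min\{1,\ell(k/N)^{1/d}\}.$$

To reach $\mathbb E\mathcal R\le\epsilon$ for small $\epsilon$, weighting needs at least $c(\ell/\epsilon)^d$ labels per class, while mixing needs at most $C(\ell/\epsilon)^{d/2}$. If $\ell\ge\epsilon^{-2}$ and the number of draws is unrestricted, (4) and part 3 give the exact order $(\ell/\epsilon)^{(d-1)/2}$.

These lower bounds describe what a zero training error guarantees within $\mathcal H_\ell$. They are not minimax bounds over all algorithms, since an additional inductive bias may select a better minimizer.

## IV. Within-Class Mixing: The Sampler

### A. The Choice of Mix-Ratio

A fixed ratio also produces about $n^2$ mixed points, so one might expect the same gain. This fails for some bounded densities.

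**Theorem 3.** *Fix an integer $b\ge2$ and let $m=2$. There is an aligned, $10$-separated problem with $K=3$, $k=2$ and $B=10$ that has the following property. Take $n$ samples per class, and let $S$ contain all their within-class combinations with $\theta\in\{0,1/b,\dots,1\}$. Then, for all $n\ge2$ and $\ell\ge10$,*
$$\mathbb E\,\mathcal R(S)\ge e^{-C\sqrt{\log n}}\min\{1,\ell n^{-1/d}\},$$
*where $C$ depends only on $b$ and $d$.*

The problem does not depend on $n$. On it, these fixed ratios give the same exponent $1/d$ as weighting, while the Beta ratio gives an exponent of at least $2/d$. Guo et al. analyze a fixed ratio and implement a random one. Theorems 1 and 3 show that this difference can change the rate.

### B. The Number of Parents

Using more parents lowers the label requirement further.

**Theorem 4.** *Let $2\le m\le d+1$, and let Assumptions 1 and 2 hold.*

1. *For each $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon,d,B,w$, such that the following holds. If*
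$$n\ge C_\epsilon\,\ell^{(d+1)/m-1}\quad\text{and}\quad N\ge C_\epsilon\,k\,\ell^d,$$
*then there is $\Xi\ge0$ with $\mathbb E\,\Xi\le\epsilon$ such that, almost surely, every $F\in\mathcal H_\ell$ satisfies*
$$\varepsilon_t(F)\le C\hat\varepsilon_c(F)^{1/m}+\Delta_{\rm L}+(K-1)\Delta_{\rm CE}(F)+\Xi.$$
2. *Suppose that the problem is aligned and $\ell$-separated, with at most $c\,\ell^{(d+1)/m-1}$ samples per shared class. Then $\mathcal R(S)\ge1/4$, even if $S$ contains every within-class convex combination of $m$ samples.*

At a fixed accuracy below $1/4$, the exponent of $\ell$ in the number of labels is thus $(d-1)/2$ for pairs, $(d-2)/3$ for triples, and zero for $d+1$ parents. The saving is in labels only. By Theorem 2, the number of training points must still be of order $\ell^d$.

## V. Conclusion

For bounded class densities, random within-class mixing turns $n$ labels into the worst-case guarantee of $n^2$ labels for Lipschitz models that fit the mixed data. Weighting cannot do this, and neither can a fixed rational mix-ratio in general.

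Some questions remain. For fixed $\ell$ and unlimited draws, we locate the optimal exponent for pairs only between $2/d$ and $2/(d-1)$. Theorem 3 does not cover irrational ratios. The finite-sample constants are not optimized in $d$, so the results concern rates and do not predict benchmark accuracies. Controlling $\Delta_{\rm CE}$ without target labels is a separate problem that we do not address.

## Supplementary Material

We write $A^\delta$ for the closed $\delta$-neighborhood of $A$ in $\Omega$, and $\mathbb B(z,\delta)$ for a closed ball. Surface measure on the unit sphere is $du$, with total mass $\omega$. A class density $f$ is taken to be Borel, at most $B$ everywhere, and zero outside $\Omega$. We use the Chernoff bound
$$\Pr\{\mathrm{Bin}(N,p)<Np/2\}\le e^{-Np/8}.$$

### A. Proof of Proposition 1

Write the mixed point as $Y+\theta_1(X_1-Y)$, where $Y\in\Omega$ is the normalized combination of the other parents. The variables $Y,\theta_1,X_1$ are independent. The density $(m-1)(1-\theta)^{m-2}$ of $\theta_1$ is nonincreasing, so a subset of $[0,1]$ of length $v$ has probability at least $v^{m-1}$.

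Condition on $Y=y$. Let $R(u)$ be the length within $\Omega$ of the ray from $y$ in direction $u$, and put
$$V(u,\rho)=\int_0^\rho(f\mathbf 1_A)(y+su)\,s^{d-1}ds .$$
If $X_1=y+\rho u$, the set of $\theta\in[0,1]$ with $y+\theta\rho u\in A$ has length at least
$$\frac{V(u,\rho)}{B\rho^d}\ge\frac{V(u,\rho)}{BR(u)^d}.$$
Keep only the event $X_1\in A$, and integrate over directions with $R(u)>0$. The conditional probability that the mixed point lies in $A$ is at least
$$\int\!\!\int_0^{R(u)}\Big(\frac{V(u,\rho)}{BR(u)^d}\Big)^{m-1}\partial_\rho V(u,\rho)\,d\rho\,du=\frac1m\int\frac{V(u,\infty)^m}{(BR(u)^d)^{m-1}}\,du .$$
We have $\int V(u,\infty)\,du=P(A)$ and $\int R(u)^d\,du=d\operatorname{vol}(\Omega)=d$. Hölder's inequality now gives the lower bound $P(A)^m/(m(dB)^{m-1})$. Averaging over $y$ completes the proof. ∎

### B. Covering a Class by Its Chords

In this subsection and the next, we shrink $\Omega$ by the factor $\sqrt d$, so that its diameter is one. This multiplies $B$ and $\ell$ by constants.

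Let $X_1,\dots,X_n$ be independent with law $P$ and density $f\le B$. Let $\widehat M$ be the law, given the sample, of $\theta X_I+(1-\theta)X_J$. Here $I,J$ are independent uniform indices and $\theta$ satisfies Assumption 2. Put
$$r=n^{-1/d},\qquad\psi(\lambda)=\min\{1,\lambda^{-1}\log(2+\lambda)\}.$$

**Lemma 1.** *For each $\delta\in(0,1)$ there is a function $\xi\ge0$ of the sample such that, almost surely, every compact $A\subset\Omega$ satisfies*
$$P(A)\le C\sqrt{\widehat M(A^\delta)}+\xi,\tag{5}$$
*and*
$$\mathbb E\,\xi\le C\psi(n^2\delta^{d-1})+C\min\Big\{r,\frac1{n\delta^{d-1}}\Big\}.\tag{6}$$

*Proof.* Steps 1–3 treat $\delta\le r$, and Step 4 treats $\delta>r$.

**Step 1: most points have mass behind them.** For $z\in\Omega$ and a unit vector $u$, put
$$\tau(z,u)=\int_0^\infty f(z+\rho u)\,d\rho\le B .$$
Let $\nu_z$ be the law of $(z-Y)/|z-Y|$ for $Y\sim P$. In polar coordinates, $\nu_z$ has density at most $B$ with respect to $du$. Define the *depth* of $z$ by
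$$t(z)=\sup\{s\ge0:\ \nu_z\{u:\tau(z,u)\ge s\}\ge1/2\}.$$
Then $\nu_z\{u:\tau(z,u)\ge t(z)\}\ge1/2$. We claim that
$$P\{z:t(z)<s\}\le2\omega s\qquad(s>0).\tag{7}$$

Fix $y\in\Omega$ and $u$. The function $\rho\mapsto\tau(y+\rho u,u)$ is absolutely continuous and decreases to zero, with derivative $-f(y+\rho u)$. Hence
$$\int_0^\infty f(y+\rho u)\,\mathbf 1\{\tau(y+\rho u,u)<s\}\,d\rho\le s .$$
Insert the polar factor $\rho^{d-1}\le1$ and integrate over $u$. This gives
$$P\Big\{z:\tau\Big(z,\frac{z-y}{|z-y|}\Big)<s\Big\}\le\omega s .$$
If $t(z)<s$, this event holds with probability more than $1/2$ over $y\sim P$. Fubini's theorem gives (7).

**Step 2: many chords pass near a deep point.** Fix $z$ with $t=t(z)\ge2B\delta$. We show that, for a suitable constant $c_0>0$,
$$\Pr\big\{\widehat M(\mathbb B(z,\delta))<c_0t\delta^d\big\}\le\frac{C}{n^2\delta^{d-1}t}+\frac{C}{nt^d}.\tag{8}$$

Put $\rho_0=t/(2B)$, so that $\delta\le\rho_0\le1/2$. Write $x=z+\rho u$ and $y=z-\rho'u'$, with $\rho,\rho'>0$ and unit vectors $u,u'$. Define
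$$H(x,y)=\mathbf 1\{\rho\ge\rho_0,\ |u-u'|\le\delta/(2\rho)\}.$$
The chord from $x$ to $y$ contains the point
$$z+\frac{\rho\rho'}{\rho+\rho'}(u-u').$$
If $H(x,y)=1$, this point is within $\delta/2$ of $z$. Since $|x-y|\le1$, an interval of mix-ratios of length $\delta/2$ then produces points of $\mathbb B(z,\delta)$.

We next bound $p=\mathbb EH(X,Y)$ from below, for independent $X,Y\sim P$. Let $\Gamma(u,\eta)$ be the spherical cap $\{u':|u-u'|\le\eta\}$. For $\eta\le1$, its area is comparable to $\eta^{d-1}$. Call $u$ *thin* if
$$\nu_z(\Gamma(u,\eta))<c_1\eta^{d-1}\quad\text{for some }\eta\in(0,1].$$
By the Vitali covering lemma, the thin directions are covered by countably many such caps $\Gamma(u_i,\eta_i)$ for which the caps $\Gamma(u_i,\eta_i/5)$ are disjoint. Their total $\nu_z$-mass is at most $c_1\sum_i\eta_i^{d-1}\le Cc_1$. Choose $c_1$ to make this at most $1/4$.

Let $U$ be the set of directions that are not thin and satisfy $\tau(z,u)\ge t$. Then $\nu_z(U)\ge1/4$, so $U$ has area at least $1/(4B)$. For $u\in U$,
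$$\int_{\rho_0}^1f(z+\rho u)\,d\rho\ge t-B\rho_0=t/2 .$$
The size of the cap cancels the polar factor, and we obtain
$$p\ge\int_U\int_{\rho_0}^1f(z+\rho u)\,\rho^{d-1}\,c_1\Big(\frac\delta{2\rho}\Big)^{d-1}d\rho\,du\ge c\,t\,\delta^{d-1}.$$
The density bound also gives
$$\sup_x\mathbb EH(x,Y)\le C(\delta/\rho_0)^{d-1},\qquad
\sup_y\mathbb EH(X,y)\le C\int_{\rho_0}^1(\delta/\rho)^{d-1}\rho^{d-1}d\rho\le C\delta^{d-1}.$$

Let $n'=\lfloor n/2\rfloor$, and let $\bar H$ be the average of $H(X_i,X_j)$ over $i\le n'<j\le2n'$. Two terms are independent unless they share an index. Therefore
$$\operatorname{Var}\bar H\le\frac p{n'^2}+\frac{Cp\,(\delta/\rho_0)^{d-1}}{n'} .$$
By Chebyshev's inequality, $\Pr\{\bar H<p/2\}$ is at most the right side of (8). Outside this event,
$$\widehat M(\mathbb B(z,\delta))\ge\frac{n'^2}{n^2}\cdot\frac p2\cdot\frac{w\delta}2\ge c_0t\delta^d .$$
This proves (8).

**Step 3: the case $\delta\le r$.** Call $z$ *bad* if $t(z)<2B\delta$ or if the event in (8) occurs. Let $\xi$ be the $P$-mass of the bad points. By Fubini's theorem,
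$$\int_A\widehat M(\mathbb B(z,\delta))\,dP(z)\le C\delta^d\,\widehat M(A^\delta).$$
So the points of $A$ that are not bad and have depth at least $s$ carry mass at most $C\widehat M(A^\delta)/s$. Together with (7), this gives
$$P(A)\le\xi+2\omega s+C\widehat M(A^\delta)/s .$$
Optimizing over $s>0$ proves (5).

Put $\lambda=n^2\delta^{d-1}$. By (7) and the layer-cake formula,
$$\int\min\Big\{1,\frac C{\lambda t(z)}\Big\}dP(z)\le\int_0^1\min\Big\{1,\frac C{\lambda v}\Big\}dv\le C\psi(\lambda),$$
$$\int\min\Big\{1,\frac C{nt(z)^d}\Big\}dP(z)\le\int_0^1Cr\,v^{-1/d}\,dv\le Cr .$$
Also $P\{t<2B\delta\}\le C\delta\le Cr$. Hence (8) yields $\mathbb E\xi\le C\psi(\lambda)+Cr$, which is (6) for $\delta\le r$.

**Step 4: the case $\delta>r$.** Write $\widehat M=\frac1n\sum_j\widehat M^{(j)}$, where $\widehat M^{(j)}$ is the law given $J=j$. Fix $j$ and condition on $y=X_j$.

Partition the sphere into at most $C\delta^{1-d}$ Borel cells $\Sigma$, each of diameter at most $\delta$ and area $|\Sigma|>0$. For $0\le s\le1$, put
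$$p_\Sigma(s)=P\{y+\rho u:\ u\in\Sigma,\ \rho>s\},$$
and let $\hat p_\Sigma(s)$ be the fraction of the other $n-1$ samples in the same set. The function $p_\Sigma$ is absolutely continuous, with $|p_\Sigma'|\le B|\Sigma|$. It maps the measure $|p'_\Sigma(s)|\,ds$ to Lebesgue measure on $[0,p_\Sigma(0)]$.

In this step, call $y+su$ with $u\in\Sigma$ *bad* if $\hat p_\Sigma(s)<p_\Sigma(s)/2$. Let $\xi^{(j)}$ be the $P$-mass of these points. The Chernoff bound gives
$$\mathbb E\,\xi^{(j)}\le\sum_\Sigma\int_0^\infty e^{-(n-1)v/8}\,dv\le\frac C{n\delta^{d-1}} .$$

Let $R_\Sigma$ be the set of radii $s$ such that $\hat p_\Sigma(s)\ge p_\Sigma(s)/2$ and $y+su\in A$ for some $u$ in the closure of $\Sigma$. Put $a_\Sigma=\int_{R_\Sigma}|p'_\Sigma|\,ds$. Then
$$\sum_\Sigma a_\Sigma\ge P(A)-\xi^{(j)},\qquad
\int_{R_\Sigma}p_\Sigma\,ds\ge\frac1{B|\Sigma|}\int_{R_\Sigma}p_\Sigma|p_\Sigma'|\,ds\ge\frac{a_\Sigma^2}{2B|\Sigma|}.$$
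Consider a sample $y+\rho u$ with $u\in\Sigma$. For every $s\in R_\Sigma$ with $s<\rho$, the ratio $\theta=s/\rho$ produces a point of $A^\delta$. Moreover $d\theta=ds/\rho\ge ds$. Summing over the samples and using Cauchy–Schwarz,
$$\widehat M^{(j)}(A^\delta)\ge\frac{(n-1)w}{n}\sum_\Sigma\int_{R_\Sigma}\hat p_\Sigma\,ds\ge\frac w{8B}\sum_\Sigma\frac{a_\Sigma^2}{|\Sigma|}\ge\frac w{8B\omega}\big(P(A)-\xi^{(j)}\big)_+^2 .$$
Take square roots and average over $j$. Jensen's inequality gives (5) with $\xi=\frac1n\sum_j\xi^{(j)}$, and this $\xi$ satisfies (6) for $\delta>r$. ∎

### C. Proof of Theorem 1

All sums over $j$ run over the shared classes. Let $\widehat M_j$ be the law of a draw from class $j$ given the data, and let $\xi_j(\delta)$ be given by Lemma 1. The bound (6) decreases with the sample size, so it holds with $n$ for every shared class.

**Passing to $N$ draws.** Partition $\Omega$ into at most $C\delta^{-d}$ cubes $Q$ of diameter at most $\delta$. Given the data, a draw falls in the cell $(Q,j)$ with probability $p=\hat q_j\widehat M_j(Q)$. Call the cell *deficient* if fewer than $Np/2$ draws fall in it. Let $\zeta(\delta)$ be the sum of $p$ over the deficient cells of shared classes. Since $pe^{-Np/8}\le8/N$,
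$$\mathbb E\,\zeta(\delta)\le\min\{1,\ Ck\delta^{-d}/N\}.$$

**One level of the loss.** Fix $F\in\mathcal H_\ell$, and let $T(s)$ be the fraction of draws with loss at least $s$. For $s\in(0,1)$, put $A_j=\{1-F_j\ge s\}$, and let $\delta=\delta(s)$ be the largest integer power of two not exceeding $s/(4\ell)$.

On any cube that meets $A_j^\delta$, the class-$j$ loss is at least $s-2\ell\delta\ge s/2$. Hence
$$\sum_j\hat q_j\widehat M_j(A_j^\delta)\le2T(s/2)+\zeta(\delta).$$
Split $q_j=\min\{q_j,2\hat q_j\}+(q_j-2\hat q_j)_+$. Applying (5) and Cauchy–Schwarz to the first part gives
$$\sum_jq_jP_j(A_j)\le\Delta_{\rm L}+C\sqrt{T(s/2)}+C\sqrt{\zeta(\delta)}+\sum_jq_j\xi_j(\delta).$$

**Integration over levels.** Integrate over $s\in(0,1)$, using $\int_0^1\sqrt{T(s/2)}\,ds\le\sqrt{2\hat\varepsilon_c(F)}$. By (1), we obtain (3) with
$$\Xi=\int_0^1\Big[C\sqrt{\zeta(\delta(s))}+\sum_jq_j\xi_j(\delta(s))\Big]ds,$$
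which does not depend on $F$.

Since $\delta(s)\ge s/(8\ell)$, every nonincreasing $G\ge0$ satisfies $\int_0^1G(\delta(s))\,ds\le8\ell\int_0^\infty G(\delta)\,d\delta$. As $d\ge3$,
$$\int_0^\infty\min\{1,k\delta^{-d}/N\}^{1/2}d\delta\le C(k/N)^{1/d},$$
$$\int_0^\infty\psi(n^2\delta^{d-1})\,d\delta\le Cn^{-2/(d-1)},\qquad
\int_0^\infty\min\Big\{r,\frac1{n\delta^{d-1}}\Big\}d\delta\le Cr^2 .$$
The last integrand is at most $r$, so its contribution to $\mathbb E\Xi$ is also at most $Cr$. This proves (4). ∎

### D. Proof of Theorem 2

Put $\beta_j(x)=(1-\ell\operatorname{dist}(x,S_j))_+$, with $\beta_j=0$ if $S_j$ is empty. By separation, at most one $\beta_j$ is positive at any point. Define
$$F_j=\beta_j+\frac1K\Big(1-\sum_i\beta_i\Big).\tag{9}$$
This is a probability vector, and $F_j=1$ on $S_j$. Each component is Lipschitz with gradient of norm at most $\ell$ almost everywhere, so $F\in\mathcal H_\ell$. On $\operatorname{supp}P_j$, the loss equals $(1-1/K)(1-\beta_j)$. By alignment,
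$$\mathcal R(S)\ge\frac12\sum_jq_j\int\min\{1,\ell\operatorname{dist}(x,S_j)\}\,dP_j(x).\tag{10}$$
This holds for any $m$ and $q$. If $\operatorname{vol}(S_j^\delta)\le1/(2B)$, then the $j$-th integral is at least $\frac12\min\{1,\ell\delta\}$. It remains to choose $\delta$.

1. The volume is at most $Cn\delta^d$. Take $\delta=cn^{-1/d}$.
2. At least half of the shared classes have at most $2N/k$ points. Take $\delta=c(k/N)^{1/d}$.
3. For $\delta\le1$, the volume is at most $Cn^2\delta^{d-1}$. Take $\delta=cn^{-2/(d-1)}$. ∎

### E. Proof of Theorem 3

In this proof, constants depend on $b$ and $d$.

**Behrend sets [24].** For each integer $L\ge2$, there is $E\subset\{0,\dots,L-1\}$ with $|E|\ge Le^{-C\sqrt{\log L}}$ such that
$$ae+(b-a)e'=be'',\quad e,e',e''\in E,\quad a\in\{1,\dots,b-1\}\quad\Longrightarrow\quad e=e'=e''.$$
We recall the construction. For bounded $L$, take a single point. Otherwise, put $v=\lceil\sqrt{\log L}\rceil$ and $D=\lfloor L^{1/v}/b\rfloor$. Consider the integers with $v$ digits in base $bD$, all smaller than $D$. At least $D^{v-2}/v$ of them have the same sum of squared digits, and these form $E$. The equation has no carries, so it holds for the digit vectors. These vectors lie on a sphere, and strict convexity forces them to be equal.

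**The problem.** Classes 1 and 2 are shared, with $q_1=q_2=1/2$. Classes 2 and 3 are uniform on $\{2/5\le x_1\le3/5\}$ and $\{x_1\ge4/5\}$, respectively. Class 1 will lie in $\{x_1\le1/5\}$, so the problem is $10$-separated.

We describe class 1 in coordinates magnified by $10$. Put $\kappa=1/(8b)$ and define the blocks
$$W_0=[1,2]\times[0,10]^{d-1},\qquad W_i=[\kappa^i,\kappa^i+\kappa^{i+1}]\times[0,\kappa^{i+1}]^{d-1}\quad(i\ge1).$$
For $i\ge1$, let $L_i=\lceil e^{i^2}\rceil$ and $h_i=\kappa^{i+1}/L_i$, and let $E_i$ be a Behrend set for $L_i$. For each $e\in E_i^d$, place in $W_i$ a *small cube* with side $h_i/(2b)$ and lower corner $(\kappa^i,0,\dots,0)+h_ie$.

In the original coordinates, $P_1$ has density one on all small cubes, and its remaining mass is uniform on $W_0$. Its density is at most $10$.

**Empty cubes stay uncovered.** Let $Q\subset W_i$ be a small cube that contains no sample. We claim that every mixed point of class 1 is at distance at least $h_i/(2b)$ from $Q$, in magnified coordinates. Since the parents may coincide, it suffices to treat $\theta=a/b$ with $0<a<b$.

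- *Both parents lie in $W_i$.* Their indices $e,e'$ differ from the index of $Q$. By the Behrend property, $\theta e+(1-\theta)e'$ also differs from that index, and hence by at least $1/b$ in some coordinate. The distance is at least $h_i/b-h_i/(2b)$.
- *Both parents lie in $W_j$, with $j\ne i$.* The mixed point stays in $W_j$, which is at distance at least $\kappa^{i+1}$ from $W_i$.
- *The parents lie in $W_j$ and $W_{j'}$, with $j<j'$ and $j<i$.* The first coordinate of the mixed point is at least $\kappa^j/b=8\kappa^{j+1}$. On $W_i$, the first coordinate is at most $2\kappa^{j+1}$.
- *The parents lie in $W_j$ and $W_{j'}$, with $i\le j<j'$.* The first coordinate of the mixed point is at most $(1-8\kappa)(1+\kappa)\kappa^j+2\kappa^{j+1}\le(1-5\kappa)\kappa^i$.

In the last three cases, the distance is at least $\kappa^{i+1}\ge h_i$. This proves the claim.

**Choice of scale.** Given $n$, take $i=\lceil\sqrt{(\log n)/d}\rceil$. Then
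$$n^{1/d}\le L_i\le n^{1/d}e^{C\sqrt{\log n}}.$$
Each small cube in $W_i$ has mass $(h_i/(20b))^d\le1/(2n)$, so it is empty with probability at least $1/2$. The total mass of these cubes is
$$\Big(\frac{|E_i|}{L_i}\cdot\frac{\kappa^{i+1}}{20b}\Big)^d\ge e^{-C\sqrt{\log n}} .$$
In the original coordinates, an empty cube is at distance at least $h_i/(20b)\ge n^{-1/d}e^{-C\sqrt{\log n}}$ from $S_1$. Taking expectations in (10) completes the proof. ∎

### F. Proof of Theorem 4

**Part 2.** For $\delta\le1$, the $\delta$-neighborhood of a simplex with $m$ vertices in $\Omega$ has volume at most $C\delta^{d-m+1}$. A class with $n$ samples spans at most $n^m$ such simplices. Take $\delta=1/\ell$. If the constant in the hypothesis is small enough, then $\operatorname{vol}(S_j^\delta)\le1/(2B)$ for every shared class, and (10) gives $\mathcal R(S)\ge1/4$.

**Part 1.** First consider one class, with $n\ge m$ samples. Let $M$ be as in Proposition 1, and let $\widehat M$ be the law of a draw given the sample. Fix $\delta,\eta\in(0,1)$, and partition $\Omega$ into at most $C\delta^{-d}$ cubes $Q$ of diameter at most $\delta$.

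Call a choice of parents and weights *regular* if every weight is at least $\eta$ and every parent after the first is at distance at least $\eta$ from the affine hull of its predecessors. Each such hull lies in a hyperplane, because $m\le d+1$. So for independent parents from $P$ and uniform weights, regularity fails with probability at most $C\eta$.

For uniform weights, define
$$H_Q(x_1,\dots,x_m)=\Pr\nolimits_\theta\Big\{\text{the choice is regular and }\sum_i\theta_ix_i\in Q\Big\}.$$
We use two bounds on $H_Q$.

- A regular simplex has $(m-1)$-volume at least $c\eta^{m-1}$, and uniform weights give a uniform point on it. Hence $H_Q\le C(\delta/\eta)^{m-1}$.
- If $\theta_i\ge\eta$, then $\theta_iX_i$ has density at most $B\eta^{-d}$. Hence the mean of $H_Q$ over any one parent, with the others fixed, is at most $C(\delta/\eta)^d$.

Take $m$ disjoint groups of $n'=\lfloor n/m\rfloor$ samples. Let $\bar H_Q$ be the average of $H_Q$ over tuples whose $i$-th parent comes from the $i$-th group. Sorting pairs of tuples by the set $I$ of positions where they agree gives
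$$\operatorname{Var}\bar H_Q\le\sum_{I\ne\emptyset}n'^{-|I|}\,\mathbb E\big[\mathbb E[H_Q\mid X_I]^2\big]\le C\Big(\frac{(\delta/\eta)^d}n+\frac{(\delta/\eta)^{m-1}}{n^m}\Big)\mathbb EH_Q .$$
Put $\chi=C\eta+\sum_Q|\bar H_Q-\mathbb EH_Q|$. Since $\sum_Q\mathbb EH_Q\le1$, Cauchy–Schwarz yields
$$\mathbb E\chi\le C\eta+C\Big(\frac1{n\eta^d}+\frac1{n^m\eta^{m-1}\delta^{d+1-m}}\Big)^{1/2}.\tag{11}$$
Assumption 2 gives $\widehat M(Q)\ge w(n'/n)^m\bar H_Q$. Sum over the cubes that meet a compact set $A$, and apply Proposition 1:
$$P(A)^m\le CM(A)\le C\big(\widehat M(A^\delta)+\chi\big).$$

Now apply this to each shared class, with $\delta=\epsilon/(4\ell)$ and $A_j=\{1-F_j\ge s+\epsilon/2\}$. Define $T$ and $\zeta=\zeta(\delta)$ as in the proof of Theorem 1. The loss is at least $s$ on $A_j^{2\delta}$. The same splitting of $q_j$, together with Jensen's inequality, gives
$$\sum_jq_jP_j(A_j)\le\Delta_{\rm L}+C\,T(s)^{1/m}+C\Big(\zeta+\sum_jq_j\chi_j\Big)^{1/m}.$$
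Integrating over $s\in(0,1)$ and using (1) proves the stated inequality, with
$$\Xi=\frac\epsilon2+C\Big(\zeta+\sum_jq_j\chi_j\Big)^{1/m}.$$
Choose $\eta=c\epsilon^m$ with $c$ small. By (11) and the bound $\mathbb E\zeta\le Ck\delta^{-d}/N$, we have $\mathbb E\Xi\le\epsilon$ provided that
$$n\ge C\epsilon^{-2m}\eta^{-d},\qquad n^m\ge C\epsilon^{-2m}\eta^{1-m}\delta^{-(d+1-m)},\qquad N\ge Ck\epsilon^{-m}\delta^{-d}.$$
Since $\ell\ge1$, all three conditions follow from the hypotheses for a suitable $C_\epsilon$. ∎

## References

[1] C.-J. Guo, C.-X. Ren, Y.-W. Luo, X.-L. Xu, and H. Yan, "Partial domain adaptation via importance sampling-based shift correction," arXiv:2507.20191, 2025.

[2] Z. Cao, L. Ma, M. Long, and J. Wang, "Partial adversarial domain adaptation," in *ECCV*, 2018.

[3] X. Gu, X. Yu, et al., "Adversarial reweighting for partial domain adaptation," in *NeurIPS*, 2021.

[4] Z. Lipton, Y.-X. Wang, and A. Smola, "Detecting and correcting for label shift with black box predictors," in *ICML*, 2018.

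[5] R. Tachet des Combes, H. Zhao, Y.-X. Wang, and G. Gordon, "Domain adaptation with conditional distribution matching and generalized label shift," in *NeurIPS*, 2020.

[6] J. Byrd and Z. Lipton, "What is the effect of importance weighting in deep learning?" in *ICML*, 2019.

[7] J. An, L. Ying, and Y. Zhu, "Why resampling outperforms reweighting for correcting sampling bias with stochastic gradients," in *ICLR*, 2021.

[8] S. Z. Li and J. Lu, "Face recognition using the nearest feature line method," *IEEE Trans. Neural Networks*, vol. 10, 1999.

[9] N. Chawla, K. Bowyer, L. Hall, and W. Kegelmeyer, "SMOTE: Synthetic minority over-sampling technique," *J. Artif. Intell. Res.*, vol. 16, 2002.

[10] H. Zhang, M. Cissé, Y. Dauphin, and D. Lopez-Paz, "mixup: Beyond empirical risk minimization," in *ICLR*, 2018.

[11] L. Carratino, M. Cissé, R. Jenatton, and J.-P. Vert, "On mixup regularization," *J. Mach. Learn. Res.*, vol. 23, 2022.

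[12] L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, and J. Zou, "How does mixup help with robustness and generalization?" in *ICLR*, 2021.

[13] M. Chidambaram, X. Wang, Y. Hu, C. Wu, and R. Ge, "Towards understanding the data dependency of mixup-style training," in *ICLR*, 2022.

[14] J. Oh and C. Yun, "Provable benefit of mixup for finding optimal decision boundaries," in *ICML*, 2023.

[15] A. Sakho, E. Malherbe, and E. Scornet, "Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants," arXiv:2402.03819, 2024.

[16] E. Xia and J. M. Klusowski, "Classification imbalance as transfer learning," arXiv:2601.10630, 2026.

[17] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Ann. Math. Statist.*, vol. 40, 1969.

[18] U. von Luxburg and O. Bousquet, "Distance-based classification with Lipschitz functions," *J. Mach. Learn. Res.*, vol. 5, 2004.

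[19] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[20] B. Tahmasebi and S. Jegelka, "The exact sample complexity gain from invariances for kernel regression," in *NeurIPS*, 2023.

[21] E. W. Frees, "Estimating densities of functions of observations," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[22] E. Giné and D. M. Mason, "On local U-statistic processes and the estimation of densities of functions of several sample variables," *Ann. Statist.*, vol. 35, 2007.

[23] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[24] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.
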